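# Estimating Learnability for Linear Classifiers: Tight Distribution-Free Bounds and a Sublinear Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Before training a classifier, one often wants to know how good the best classifier is. For linear predictors of norm at most $B$ on data in the unit ball, learning to excess loss $\epsilon$ takes $O(B^2/\epsilon^2)$ examples. The optimal loss itself can be estimated from fewer examples for least squares, for Gaussian logistic models, and for categorical data. We show that no such saving is possible for linear classification on arbitrary data.

For the hinge loss, the minimax error in estimating the optimal loss from $n$ examples is $\Theta(\min\{1,B/\sqrt n\})$ for all $B,n\ge1$. The training loss is therefore an optimal estimator up to a constant factor. For every convex margin loss, including the logistic loss, $\Omega(B^2)$ examples are needed even to tell whether some predictor of norm $B$ has loss at most $0.01$ or every predictor has loss at least $0.99$. A tight bound also holds for the classification error. These lower bounds apply even if the distribution of the features is known exactly. The main proof embeds the decoder of a recursive secret sharing scheme in a convex risk, at only a constant-factor cost in norm.

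We also show that light tails restore a saving. If the scores are subexponential, the optimum of any Lipschitz margin loss can be estimated to any fixed accuracy from $O(B^{2-c})$ examples, for some $c>0$, with no model for the labels.

## 1 Introduction

This paper studies how much data is needed to decide whether a learning problem is worth solving. Examples $(x,y)$ are drawn independently from an unknown distribution $P$, with $x\in\mathbb R^D$, $|x|\le1$ and $y\in\{\pm1\}$. The dimension $D$ is arbitrary. Given a loss $\phi$, we wish to estimate

$$\mathrm{OPT}_B(P)=\inf_{|w|\le B}\mathbf E\,\phi(y\,w\cdot x).\tag{1}$$

For a Lipschitz loss, $O(B^2/\epsilon^2)$ examples suffice to find an $\epsilon$-optimal $w$, and the training loss then estimates (1). Since (1) is a single number, one may hope to estimate it long before any good $w$ can be found.

Kong and Valiant [11] called this problem *estimating learnability* and showed that the hope can be justified. For the squared loss, under moment conditions, $O(\sqrt D)$ examples give constant accuracy if the covariance is known (see also [7]). A sublinear number suffices if the covariance is unknown but well conditioned. For classification they obtained similar results, assuming Gaussian features and labels from a logistic model. They left open the extension to other losses and to arbitrary feature distributions.

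In this paper we settle the distribution-free question for linear classification: estimation requires the same order of examples as learning. We also give a sublinear algorithm for general losses and arbitrary labels when the features have light tails. Figure 1 summarizes the results.

| Loss | Assumption | Examples for error $\epsilon$ | Reference |
|---|---|---|---|
| squared | known marginal | $O_\epsilon(B)$ | [7, 11], Section 3.3 |
| hinge | $B^2$ categories, balanced classes | $O_\epsilon(B^2/\log B)$ | [18, 9] |
| error at margin $1/B$ | none | $\Theta(B^2/\epsilon^2)$ | Theorem 3 |
| Lipschitz margin loss | none | $\Theta_\epsilon(B^2)$ for each $\epsilon<1/2$ | Theorem 4 |
| hinge | none | $\Theta(B^2/\epsilon^2)$ | Theorem 5 |
| Lipschitz margin loss | subexponential scores | $O_\epsilon(B^{2-c})$ | Theorem 6 |

Figure 1: Sample complexity of estimating the optimal loss

It helps to see why earlier methods stop short of these lower bounds. Suppose that $x$ ranges over $B^2$ orthonormal vectors and that the classes are balanced. The optimal hinge loss is then one minus the total variation distance between the two classes. Estimating this distance to small constant accuracy takes $\Theta(B^2/\log B)$ examples [18, 9]. To our knowledge, this was the strongest lower bound available for the hinge loss, and on these instances the logarithmic saving is real. A logarithm is also lost in the lower bound of Blais, Ferreira Pinto and Harms [3] for testing halfspaces. The impossibility results for regression with unknown covariance [11, 19] concern the squared loss, and they disappear when the covariance is known. Our bounds lose no logarithm and hold with unlimited unlabeled data.

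In other related work, Balcan, Blais, Blum and Yang [1] and Blum and Hu [4] test or estimate the fit of several classes from few labels.

Our proofs use several known ideas. The simpler lower bound uses sparse parity constraints, as in [5]. The main construction combines polynomial secret sharing [17], code concatenation [8], and the linear programming form of dynamic programming [15]. Secret sharing on trees appears in the study of broadcast processes [16], and the sensitivity of convex losses to a few badly misclassified points is exploited in [13]. The new step is to arrange these so that the norm, the probability mass and the decoding error all have convergent sums over arbitrarily many levels. Our algorithm uses polynomial approximation under light tails, as in [10], and unbiased products of independent estimates, as in [6].

Section 2 describes some applications and Section 3 reviews background. Section 4 treats the classification error, where the argument is short. Section 5 contains our main results, on convex losses. Section 6 presents the algorithm, and Section 7 concludes.

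## 2 Some Applications

### 2.1 Pilot Studies

Unlabeled data are often plentiful while labels are expensive. One would like to label a small sample and use it to decide whether a set of features or a kernel is adequate. Theorem 4 shows that, without assumptions, a reliable pilot study costs a constant fraction of the full study. Theorem 6 gives a condition on the features alone under which it costs a vanishing fraction.

### 2.2 Correcting the Training Loss

The training loss underestimates (1), and it is natural to correct it by resampling or by extrapolating a learning curve. By Theorem 5, no correction improves the worst-case error for support vector machines by more than a constant factor.

## 3 Review of Relevant Background

### 3.1 Review of Losses and Uniform Convergence

We write $|\cdot|$ for the Euclidean norm, $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. The *marginal* of $P$ is the law of $x$.

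A *margin loss* is a convex nonincreasing function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=1$ and $\inf\phi=0$. Examples are the hinge loss $(1-s)_+$, the logistic loss $\log_2(1+e^{-s})$, and the exponential loss $e^{-s}$. The zero predictor has loss $1$.

The following is the standard consequence of symmetrization and contraction [2, 12].

**Theorem 1** *If $\phi:\mathbb R\to\mathbb R$ is $G$-Lipschitz, then*

$$\mathbf E\sup_{|w|\le B}\Big|\frac1n\sum_{i=1}^n\phi(y_i\,w\cdot x_i)-\mathbf E\,\phi(y\,w\cdot x)\Big|\le\frac{4GB}{\sqrt n}.$$

In particular, the minimum training loss estimates (1) with expected error at most $4GB/\sqrt n$.

### 3.2 Review of Weighted Approximation

We use the solution of Bernstein's approximation problem for the exponential weight; see [14].

**Theorem 2** *Let $f:\mathbb R\to\mathbb R$ be continuous with at most linear growth, and let $a,\delta>0$. There is a polynomial $Q$ with $|Q(s)-f(s)|\le\delta e^{a|s|}$ for all real $s$.*

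### 3.3 Review of the Squared Loss

For comparison, suppose that $\Sigma=\mathbf E\,xx^T$ is known, and put $b=\mathbf E\,yx$. Then

$$\min_w\ \mathbf E(y-w\cdot x)^2+\lambda|w|^2=1-b^T(\Sigma+\lambda I)^{-1}b.$$

As in [7, 11], the average of $y_iy_j\,x_i^T(\Sigma+\lambda I)^{-1}x_j$ over $i\ne j$ is an unbiased estimate of the last term. Its variance is $O(1/n+1/(\lambda n^2))$. By the duality argument of Section 6.3, only values $\lambda\ge\epsilon/B^2$ matter, so $O_\epsilon(B)$ labels suffice.

## 4 Lower Bound for the Classification Error

### 4.1 Hiding a Word in the Labels

Let $\nu_0,\nu_1$ be distributions on words $\sigma\in\{\pm1\}^N$. Let $S$ contain each index independently with probability $p$. We call the pair *$p$-hiding* if the laws of $(S,\sigma_S)$ under $\nu_0$ and $\nu_1$ are within total variation distance $1/100$.

Our hard instances have the following form. Fix vectors $x_1,\dots,x_N$ and numbers $\alpha,\beta\in(0,1]$. With probability $\alpha$, the distribution $P_\sigma$ picks a uniform index $j$ and returns $(x_j,y)$ with $\mathbf E\,y=\beta\sigma_j$. Otherwise it draws from a fixed distribution. The marginal of $P_\sigma$ does not depend on $\sigma$.

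**Lemma 1** *Suppose that $(\nu_0,\nu_1)$ is $p$-hiding and $n\beta^2\le p^2N/200$. Draw $\sigma$ from $\nu_b$, and then draw $n$ examples from $P_\sigma$. The laws of the sample for $b=0$ and $b=1$ are within total variation distance $1/10$.*

*Proof:* First draw a Poisson number of examples with mean $100n$. The numbers of positive and negative labels at index $j$ are Poisson with means $m(1\pm\beta\sigma_j)/2$, where $m=100n\alpha/N$. Given $\sigma$, all these counts are independent.

The two possible laws at an index have Hellinger affinity
$$\exp\big(-m(1-\sqrt{1-\beta^2})\big)\ge e^{-m\beta^2}.$$
Their total variation distance is therefore at most $\sqrt{2m\beta^2}\le p$. Hence they can be written as $(1-p)\mu+p\mu_+$ and $(1-p)\mu+p\mu_-$, with a common $\mu$.

It follows that the sample can be generated from $(S,\sigma_S)$ alone, by using $\mu$ outside $S$. Its two laws are thus within $1/100$. By Chebyshev's inequality, it contains fewer than $n$ examples with probability at most $0.011$. Keeping the first $n$ examples proves the lemma. ⋄

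Under the hypotheses of Lemma 1, every test errs with probability at least $0.45$ for one of the two values of $b$.

### 4.2 The Construction

Let $N=100k$. Given triples $(i_{j1},i_{j2},i_{j3})\in[k]^3$ for $j\le N$, the *codeword* of $a\in\{\pm1\}^k$ has entries $c_j(a)=\prod_l a_{i_{jl}}$. Let $\nu_0$ be the law of $c(a)$ for uniform $a$. Let $\nu_1$ be uniform on the words $\sigma$ with $\sigma\cdot c(a)\le N/2$ for all $a$.

**Lemma 2** *The triples can be chosen so that $(\nu_0,\nu_1)$ is $p$-hiding with $p=10^{-6}$.*

*Proof:* By Hoeffding's inequality, $\nu_1$ is within $2^ke^{-N/8}<1/200$ of uniform.

Choose all the indices independently and uniformly, and view each triple as a sum of three basis vectors of $\mathbb F_2^k$. A given set of $m$ triples sums to zero only if its $3m$ indices can be matched in equal pairs. This has probability at most $\min\{1,(3m/k)^{3m/2}\}\le(3m/k)^m$. So the triples in $S$ are linearly dependent with probability at most
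$$\sum_{m\ge1}(eNp/m)^m(3m/k)^m=\sum_{m\ge1}(300ep)^m<1/200.$$
Fix triples for which this bound holds over the choice of $S$. Whenever the triples in $S$ are independent, $\sigma_S$ is uniform under $\nu_0$. ⋄

A predictor has coordinates $w=(t,u_1,\dots,u_k,v_1,\dots,v_N)$. We specify a feature vector $x$ by the linear form $4\,w\cdot x$. To draw from $P_\sigma$, pick $j$ uniformly and then pick one of the following $19$ examples, which form *block $j$*:

- the form $v_j$, with $\mathbf E\,y=\beta\sigma_j$;
- the eight forms $s_1s_2s_3v_j-\sum_ls_lu_{i_{jl}}+2.4t$ for $s\in\{\pm1\}^3$, with $y=1$;
- the six forms $\pm u_{i_{jl}}-0.8t$, with $y=1$;
- four copies of the form $t$, with $y=1$.

Each form has norm at most $4$, so $|x|\le1$.

### 4.3 Analysis of the Construction

Let $\mathrm{err}=\inf_w\mathbf{Pr}[y\,w\cdot x\le0]$ and $\mathrm{err}_\gamma=\inf_{|w|\le1}\mathbf{Pr}[y\,w\cdot x<\gamma]$.

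**Theorem 3** *For $\gamma$ and $\epsilon$ below an absolute constant, $\Theta(1/(\gamma^2\epsilon^2))$ examples are necessary and sufficient to output, with probability $2/3$, a number in $[\mathrm{err}-\epsilon,\ \mathrm{err}_\gamma+\epsilon]$. The lower bound holds with a known marginal.*

*Proof:* The optimum over $|w|\le1$ of the ramp loss $\min\{1,(1-s/\gamma)_+\}$ lies between $\mathrm{err}$ and $\mathrm{err}_\gamma$. Theorem 1 therefore gives the upper bound.

For the lower bound, take the largest $k$ with $800N\le\gamma^{-2}$.

Suppose first that $\sigma=c(a)$, and take $w=(1,a,\sigma)$, which has $|w|^2\le2N$. In each block, three forms of the third kind are negative. All other forms of the last three kinds are at least $0.2$. Since $0.2/(4\sqrt{2N})\ge\gamma$, we get
$$19\,\mathrm{err}_\gamma\le3+(1-\beta)/2.$$

Now let $\sigma\in\operatorname{supp}\nu_1$ and let $w$ be arbitrary. Put $a_i=\operatorname{sign}u_i$, with $\operatorname{sign}0=1$. We claim that the expected number of errors in block $j$ is at least $3+(1-\beta\sigma_jc_j(a))/2$.

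This is clear if there are four errors among the last three kinds. Otherwise $t>0$, so each of the three pairs of the third kind contains an error, and there are no further errors among the last three kinds. Then $|u_{i_{jl}}|>0.8t$ for each $l$. The form of the second kind with $s_l=a_{i_{jl}}$ now gives $c_j(a)v_j>0$, and the claim follows.

Averaging over $j$ gives $19\,\mathrm{err}\ge3+(1-\beta/2)/2$. The two cases are thus separated by $\beta/76$. Set $\beta=200\epsilon$ and apply Lemmas 1 and 2. ⋄

## 5 Lower Bounds for Convex Losses

The proof above uses nonconvexity to force each $u_i$ to choose a sign. A convex loss cannot do this. We need a hiding pair that is separated by a linear program, and the program must fit within the available norm and probability mass.

### 5.1 The Construction

Fix $\eta\in(0,1]$ and let $q_0$ be the least power of two with $q_0\ge4/\eta$. Put $q_i=2^iq_0$, and let $A_i$ be the field with $q_i$ elements. For $i\ge1$, fix an injection $s\mapsto(s',s'')$ of $A_i$ into $A_{i-1}^2$. Let $H$ be a $q_0\times q_0$ Hadamard matrix with rows indexed by $A_0$.

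We use trees in which a node of level $i$ holds a symbol $s\in A_i$.

- A node of level $i\ge1$ has $q_{i-1}$ children, indexed by $a\in A_{i-1}$. It chooses a *seed* $r\in A_{i-1}$ and gives child $a$ the symbol $r+s'a+s''a^2$.
- A node of level $0$ has $q_0$ leaves and writes row $s$ of $H$ on them. Its seed takes a single dummy value.

The pair $(s,r)$ is the *state* of the node. A node of level $i$ has at most $q_i^2$ states, and it has
$$N_i=q_0^{i+1}2^{i(i-1)/2}$$
leaves below it. A word on these leaves is *derived from $s$* if some choice of seeds produces it.

Given a target $N^*\ge q_0$, choose $h$ with $N_h\le N^*<N_{h+1}$. Take a forest of $\lfloor N^*/N_h\rfloor<q_h$ trees with roots at level $h$. Its number of leaves $N$ lies in $[N^*/2,N^*]$. For $b=0,1$, let $\nu_b$ be the law of the leaf word when every root holds $b$ and all seeds are independent and uniform.

### 5.2 Statement of Theorems 4 and 5

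**Theorem 4** *Let $\phi$ be a margin loss and let $\delta\in(0,1/2)$. There are $c,B_0>0$, depending only on $\phi$ and $\delta$, such that the following holds for every $B\ge B_0$. For some known marginal, in dimension $O_{\phi,\delta}(B^2)$, no test using at most $cB^2$ examples distinguishes*
$$\mathrm{OPT}_B(P)\le\delta\qquad\text{from}\qquad\mathrm{OPT}_\infty(P)\ge1-\delta$$
*with probability $2/3$.*

The constant estimate $1/2$ always has error at most $1/2$. Thus any fixed improvement on the trivial guarantee costs $\Omega(B^2)$ examples.

**Theorem 5** *For the hinge loss there is an absolute $c>0$ such that, for all $B\ge1$ and $n\ge1$,*
$$c\min\Big\{1,\frac B{\sqrt n}\Big\}\le\inf_{\widehat V}\sup_P\mathbf E\big|\widehat V-\mathrm{OPT}_B(P)\big|\le\min\Big\{1,\frac{4B}{\sqrt n}\Big\}.$$
*The infimum is over estimators using $n$ examples, and the supremum is over distributions in all dimensions. The lower bound holds with a known marginal.*

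### 5.3 Proof of Theorems 4 and 5

Section 5.3.1 proves three lemmas about the forest. Sections 5.3.2 and 5.3.3 turn them into learning problems.

#### 5.3.1 General Lemmas

First, we show that the roots are hidden at a sampling rate that does not depend on the depth.

**Lemma 3** *The pair $(\nu_0,\nu_1)$ is $p$-hiding with $p=1/(200q_0^3)$.*

*Proof:* Fix $S$. Call a node of level $0$ *open* if one of its leaves is in $S$. Call a higher node open if at least two of its children are open.

If a node is not open, then the law of the revealed leaves below it does not depend on its symbol. This is trivial at level $0$. At a higher level, the subtrees are independent given the symbols of the children. By induction, only the symbol of an open child matters. There is at most one such child, and its symbol $r+s'a+s''a^2$ is uniform for every $s$.

Let $p_i$ be the probability that a node of level $i$ is open. Then $p_0\le q_0p$ and $p_i\le q_{i-1}^2p_{i-1}^2/2$. The numbers $\xi_i=2q_i^2p_i$ therefore satisfy $\xi_0\le1/100$ and $\xi_i\le\xi_{i-1}^2$. Some root is open with probability at most $q_hp_h\le\xi_h\le1/100$. ⋄

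Second, we show that different symbols give nearly orthogonal words. This is the reason for letting the alphabets grow.

**Lemma 4** *Two words derived from different symbols at a node of level $i$ have inner product in $[0,\eta N_i]$.*

*Proof:* Two rows of $H$ have inner product $0$ or $q_0$, which gives nonnegativity.

Let $\alpha_iN_i$ be the largest inner product in question, so $\alpha_0=0$. For any seeds, different symbols give distinct polynomials of degree at most two. Hence at most two children receive the same symbol in both derivations. It follows that $\alpha_i\le\alpha_{i-1}+2/q_{i-1}$, and so $\alpha_i\le4/q_0\le\eta$. ⋄

Third, we express this separation through linear constraints.

**Lemma 5** *There are a constant $C=C(\eta)$, a dimension $D\le CN$, vectors $f_0,f_1,\dots,f_N$ in the unit ball of $\mathbb R^D$, and a random vector $g$ with $|g|\le3$, such that the following hold.*

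*(a) For each $\sigma\in\operatorname{supp}\nu_0$ there is a $w$ with $|w|^2\le CN$, $f_0\cdot w=1$, $f_j\cdot w=\sigma_j$ for all $j\ge1$, and $g\cdot w\ge0$ surely.*

*(b) For each $\sigma\in\operatorname{supp}\nu_1$ and every $w\in\mathbb R^D$,*
$$\frac1N\sum_{j=1}^N\sigma_j\,f_j\cdot w\le\eta\,(f_0\cdot w)_++\mathbf E(g\cdot w)_-.\tag{2}$$

*Proof:* We identify vectors with linear forms in $w$. There is one coordinate $t=f_0\cdot w$, and one coordinate $w_{u,s,r}$ for each node $u$ and state $(s,r)$. For $u$ of level $i$, put
$$\pi_u(s,r)=q_i^{-4}\,w_{u,s,r},\qquad m_u(s)=\sum_r\pi_u(s,r).$$
If $u$ has parent $u'$, let $\tilde m_u(s)$ be the sum of $\pi_{u'}$ over the states that give $u$ the symbol $s$. If $u$ is a root, let $\tilde m_u(0)=t$ and $\tilde m_u(s)=0$ for $s\ne0$.

For a leaf $j$ of a level $0$ node $u$, define $f_j\cdot w=\sum_sH_{sj}m_u(s)$, where $j$ also denotes the corresponding column of $H$. Then $|f_j|=q_0^{-7/2}\le1$.

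*The constraints.* Let $g_1,g_2,\dots$ list the following forms, over all levels $i$, nodes $u$ of level $i$, symbols $s$ and seeds $r$:
$$\pm\frac{N_i}N\big(m_u(s)-\tilde m_u(s)\big),\qquad\frac{2N_i}N\,\pi_u(s,r).\tag{3}$$
The form $m_u(s)$ has norm at most $q_i^{-3}$, and so does $\tilde m_u(s)$ when $u$ is not a root. The forms of one node therefore have total norm at most
$$\frac{N_i}N\big(2q_i\cdot2q_i^{-3}+2q_i^2\cdot q_i^{-4}\big)=\frac{6N_i}{Nq_i^2},$$
plus $2N_h/N$ at a root. There are $N/N_i$ nodes of level $i$, so
$$\sum_k|g_k|\le2+6\sum_{i\ge0}q_i^{-2}\le3.$$
Let $g$ equal $3g_k/|g_k|$ with probability $|g_k|/3$, and $0$ with the remaining probability. Then
$$\mathbf E(g\cdot w)_-=\sum_k(g_k\cdot w)_-.\tag{4}$$

*Part (a).* Fix a derivation of $\sigma$ from roots holding $0$. Set $t=1$, and let $\pi_u$ be the indicator of the state of $u$. All forms in (3) are nonnegative, and $f_j\cdot w=\sigma_j$. Moreover,
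$$|w|^2=1+N\sum_{i=0}^h\frac{q_i^8}{N_i}\le CN.$$
The constant does not depend on $h$, because $N_i\ge2^{i(i-1)/2}$ makes the series converge. The same sum bounds $D$.

*Part (b).* Let $V_u(s)$ be the largest inner product between the part of $\sigma$ below $u$ and a word derived from $s$. Define $V_u(s,r)$ in the same way, with the seed of $u$ fixed to $r$. At level $i$,
$$|V_u(s)|\le N_i,\qquad0\le V_u(s)-V_u(s,r)\le2N_i.$$
Summing over the nodes $u$ of level $i$, put
$$T_i=\sum_{u,s}V_u(s)m_u(s),\qquad\tilde T_i=\sum_{u,s}V_u(s)\tilde m_u(s).$$
Then $T_0=\sum_j\sigma_jf_j\cdot w$, and
$$T_i\le\tilde T_i+N_i\sum_{u,s}|m_u(s)-\tilde m_u(s)|.\tag{5}$$

For $i\ge1$, the value $V_u(s,r)$ is the sum of the values of the children at the symbols they receive. Hence, again summing over level $i$,
$$\tilde T_{i-1}=\sum_{u,s,r}V_u(s,r)\pi_u(s,r)\le T_i+2N_i\sum_{u,s,r}\pi_u(s,r)_-.\tag{6}$$

Finally, $\sigma$ is derived from roots holding $1$. Lemma 4 gives $0\le V_u(0)\le\eta N_h$ at each root, so $\tilde T_h\le\eta Nt_+$. Chain (5) and (6) from level $0$ to level $h$, divide by $N$, and use (4). This gives (2). ⋄

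#### 5.3.2 The proof for general margin losses

Put $\zeta=\delta/4$. Choose $M>0$ with $\phi(M)\le\zeta$. Then choose $\eta\in(0,1]$ with $\phi(-\eta M/\zeta)\le2$, which is possible by continuity. Build the forest with $N^*=\zeta^2B^2/(9M^2C)$; this is at least $q_0$ when $B_0$ is large enough. With $j$ uniform, let $P_\sigma$ return

$$(x,y)=\begin{cases}(\zeta f_j/3,\ \sigma_j)&\text{with probability }1-2\zeta,\\(g/3,\ +1)&\text{with probability }\zeta,\\(\eta f_0/3,\ -1)&\text{with probability }\zeta.\end{cases}$$

Let $\sigma\in\operatorname{supp}\nu_0$, and take $w$ from Lemma 5(a). The predictor $(3M/\zeta)w$ has norm at most $B$. Its margins in the three cases are $M$, nonnegative, and $-\eta M/\zeta$. Its loss is therefore at most $\zeta+\zeta+2\zeta=\delta$.

Now let $\sigma\in\operatorname{supp}\nu_1$, and let $w$ be arbitrary. Let $-\kappa$ be a subgradient of $\phi$ at $0$. Then $\kappa>0$, and for all $s$,
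$$\phi(s)\ge1-\kappa s,\qquad\phi(s)\ge\kappa s_-.$$
Write $Z\ge0$ for the right side of (2). By the first inequality, the first case contributes at least $(1-2\zeta)(1-\kappa\zeta Z/3)$ to the loss. By the second, the other two cases together contribute at least $\kappa\zeta Z/3$. The total is at least $1-2\zeta\ge1-\delta$.

By Lemmas 1 and 3, with $\beta=1$, no test distinguishes the two cases when $n\le p^2N/200$. Since $N\ge N^*/2$, Theorem 4 follows. ⋄

#### 5.3.3 The proof for the hinge loss

The upper bound follows from Theorem 1.

For the lower bound take $\eta=1/2$, so that $C$ and $p$ are absolute constants. Let $N^*=B^2/(16C)$, and suppose first that $N^*\ge q_0$. With $j$ uniform, let $P_\sigma$ return

- $x=f_j/4$ with $\mathbf E\,y=\beta\sigma_j$, with probability $1/8$;
- $x=(f_0+g)/4$ with $y=1$, with probability $1/8$;
- $x=f_0/4$ with $\mathbf{Pr}[y=1]=2/3$, with probability $3/4$.

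Write the predictor as $4w$, and put $t=f_0\cdot w$.

If $\sigma\in\operatorname{supp}\nu_0$, Lemma 5(a) gives a predictor of norm at most $B$ with loss
$$\frac{1-\beta}8+0+\frac12=\frac58-\frac\beta8.$$

Now let $\sigma\in\operatorname{supp}\nu_1$, let $w$ be arbitrary, and put $E=\mathbf E(g\cdot w)_-$. We bound the contribution of each case.

- By $(1-s)_+\ge1-s$, inequality (2) and $\beta\le1$, the first contributes at least $\frac18\big(1-\frac\beta2-|1-t|-E\big)$.
- The second contributes $\frac18\mathbf E(1-t-g\cdot w)_+\ge\frac18(E-|1-t|)$.
- The third contributes $\frac12(1-t)_++\frac14(1+t)_+\ge\frac12+\frac14|1-t|$.

The total is at least $5/8-\beta/16$, so the two optima are separated by $\beta/16$.

Take $\beta=\min\{1,\ p\sqrt{N/(200n)}\}$. By Lemmas 1 and 3, every estimator has error at least $\beta/32$ with probability at least $0.45$ on some $P_\sigma$. Since $N=\Theta(B^2)$, this is the required bound.

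If $N^*<q_0$, then $B$ is bounded by an absolute constant. Take $x=1\in\mathbb R$ and $\mathbf{Pr}[y=1]=\theta\ge1/2$, so that $\mathrm{OPT}_B=2(1-\theta)$. By Pinsker's inequality, the samples for $\theta=1/2$ and $\theta=1/2+1/(10\sqrt n)$ are within total variation distance $1/4$. The error is therefore $\Omega(1/\sqrt n)$, which completes the proof of Theorem 5. ⋄

## 6 Sublinear Estimation Algorithm for Light Tails

### 6.1 The Algorithm

Let $\phi$ be a $G$-Lipschitz margin loss and let $B\ge1$. We now assume that, for a known constant $L$,
$$\mathbf E\exp(|w\cdot x|/L)\le2\qquad\text{for all }|w|\le B.\tag{7}$$
The marginal is otherwise unknown, and the labels are arbitrary.

For example, (7) holds with $L=O(1)$ for the uniform distribution on the sphere in dimension $B^2$. Learning a random halfspace there still takes $\Omega(B^2)$ examples: each label carries one bit, and constant correlation with a random direction requires $\Omega(B^2)$ bits.

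In this section, constants may depend on $\phi$, $L$ and $\epsilon\in(0,1)$, but not on $B$, $D$ or $P$. Put $z=Byx$ and $\theta=w/B$. Then $|z|\le B$, and (7) gives $\mathbf E|u\cdot z|^r\le r!L^r$ for unit vectors $u$. By the Cauchy–Schwarz inequality, every scalar function $f$ satisfies
$$|\mathbf E\,f(z)z|^2\le2L^2\,\mathbf Ef(z)^2.\tag{8}$$

Let $\psi(s)$ be the average of $\phi$ over $[s,s+\epsilon/G]$. Then $\psi$ is convex, $\psi'$ is bounded and Lipschitz, and $0\le\psi\le\phi\le\psi+\epsilon$. For $\lambda\ge0$, let
$$F_\lambda(\theta)=\mathbf E\,\psi(\theta\cdot z)+\lambda|\theta|^2,\qquad V(\lambda)=\inf_\theta F_\lambda(\theta).$$
For $\lambda\in[\epsilon,2]$, the function $F_\lambda$ is $2\lambda$-strongly convex. Its gradient is $\Lambda$-Lipschitz for a known constant $\Lambda\ge2\lambda$.

The algorithm follows gradient descent on $F_\lambda$ *in expectation*. Its iterates are very noisy, but the noise in any one direction is small. It uses polynomials $Q_0$ and $Q_1$, approximating $\psi$ and $\psi'$, and a number of steps $K$. These are fixed in Lemma 6. Let $J\ge2$ bound both degrees. For $Q(s)=\sum_rc_rs^r$, write
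$$Q[s_1,\dots,s_J]=\sum_rc_rs_1\cdots s_r.$$
Figure 2 gives the algorithm. Every call uses fresh examples.

> **EstimateOptimum Algorithm**
>
> **Input:** $\lambda\in[\epsilon,2]$ and a batch size $m$.
>
> **Output:** An estimate $\widehat V$ of $V(\lambda)$.
>
> - Iterate$(0)$ returns $0$.
> - Iterate$(k+1)$ obtains $\Theta^0,\dots,\Theta^J$ from $J+1$ calls to Iterate$(k)$, draws $z_1,\dots,z_m$, and returns
> $$\Big(1-\frac{2\lambda}\Lambda\Big)\Theta^0-\frac1{\Lambda m}\sum_{i=1}^mQ_1[\Theta^1\cdot z_i,\dots,\Theta^J\cdot z_i]\,z_i.$$
> - Obtain $\Theta^1,\dots,\Theta^J$ from $J$ calls to Iterate$(K)$, draw $z_1,\dots,z_m$, and return
> $$\widehat V=\frac1m\sum_{i=1}^mQ_0[\Theta^1\cdot z_i,\dots,\Theta^J\cdot z_i]+\lambda\,\Theta^1\cdot\Theta^2.$$

Figure 2: The EstimateOptimum Algorithm

### 6.2 Analysis of the Implementation and Running Time

There are at most $(J+2)^{K+1}$ calls, which is a constant. Each reads at most $m$ examples and computes $O(m)$ inner products and vector sums. The algorithm therefore uses $O(m)$ examples and $O(mD)$ arithmetic operations.

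### 6.3 Analysis of the Bias and Variance

**Lemma 6** *One can choose $Q_0$, $Q_1$ and $K$, depending only on $\phi,L,\epsilon,\lambda$, so that $|\mathbf E\widehat V-V(\lambda)|\le2\epsilon$. Moreover, the mean $\theta_k$ of Iterate$(k)$ satisfies $|\theta_k|\le R:=3/\sqrt\lambda$ for all $k$.*

*Proof:* Let $0<\delta\le\min\{\epsilon/2,\sqrt\lambda/L\}$. By Theorem 2, choose $Q_0$ and $Q_1$ within $\delta e^{|s|/(2LR)}$ of $\psi$ and $\psi'$, respectively. For $|\theta|\le R$, (7) shows that both errors, evaluated at $\theta\cdot z$, have second moment at most $2\delta^2$.

By independence of the calls,
$$\theta_{k+1}=(1-2\lambda/\Lambda)\theta_k-\Lambda^{-1}\,\mathbf E\,Q_1(\theta_k\cdot z)z.$$
If $|\theta_k|\le R$, then by (8) this is within $2L\delta/\Lambda$ of the gradient step $\theta_k-\nabla F_\lambda(\theta_k)/\Lambda$. The gradient step is a contraction with factor $1-2\lambda/\Lambda$. Its fixed point $\theta^*$ satisfies $\lambda|\theta^*|^2\le F_\lambda(0)\le1$. By induction,
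$$|\theta_k-\theta^*|\le(1-2\lambda/\Lambda)^k\lambda^{-1/2}+L\delta/\lambda\qquad\text{and}\qquad|\theta_k|\le R.$$

For small enough $\delta$ and large enough $K$, we get
$$0\le F_\lambda(\theta_K)-V(\lambda)\le\tfrac\Lambda2|\theta_K-\theta^*|^2\le\epsilon.$$
Finally, $\mathbf E\widehat V=\mathbf E\,Q_0(\theta_K\cdot z)+\lambda|\theta_K|^2$, which is within $2\delta\le\epsilon$ of $F_\lambda(\theta_K)$. ⋄

The next lemma controls the dependence created by using the same iterates throughout a batch.

**Lemma 7** *Let $\Theta^1,\dots,\Theta^J$ be independent of each other and of the $z_i$. Suppose that each has mean $\theta$, with $|\theta|\le R$, and covariance $\Gamma\preceq(v/B^2)I$, with $v\ge1$. Let $a(z)$ be either $1$ or $u\cdot z$ for a unit vector $u$. For $Q\in\{Q_0,Q_1\}$, put $A(z)=a(z)\,Q[\Theta^1\cdot z,\dots,\Theta^J\cdot z]$. Then*
$$\mathbf EA(z)^2\le Cv^J,\qquad\mathbf{Var}\Big(\frac1m\sum_{i=1}^mA(z_i)\Big)\le Cv^J\Big(\frac1m+\frac1{B^2}\Big).$$

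*Proof:* By the triangle inequality in $L^2$, it suffices to treat a monomial of degree $r\le J$. For fixed $z$ and $z'$,
$$\mathbf E_\Theta A(z)A(z')=a(z)a(z')\big((\theta\cdot z)(\theta\cdot z')+z^T\Gamma z'\big)^r.\tag{9}$$
We have $z^T\Gamma z\le v$, and every fixed moment of $a(z)$ and $\theta\cdot z$ is bounded by a constant. Taking $z'=z$ gives the first claim.

For independent $z$ and $z'$, put $b_l(z)=a(z)(\theta\cdot z)^{r-l}$. By (9),
$$\mathbf{Cov}(A(z),A(z'))=\sum_{l=1}^r\binom rl\,\mathbf E\,b_l(z)b_l(z')(z^T\Gamma z')^l.$$
Let $\Phi(z)=(\Gamma^{1/2}z)^{\otimes(l-1)}$, with coordinates $\Phi_\alpha(z)$, so that $|\Phi(z)|^2\le v^{l-1}$. By (8), the $l$-th expectation is
$$\sum_\alpha\big|\Gamma^{1/2}\,\mathbf E\,b_l(z)\Phi_\alpha(z)z\big|^2\le\frac{2L^2v}{B^2}\,\mathbf E\,b_l(z)^2|\Phi(z)|^2\le\frac{Cv^l}{B^2}.$$
The variance of the average is at most $\mathbf EA(z)^2/m$ plus this covariance. ⋄

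**Theorem 6** *For every Lipschitz margin loss, every $L>0$ and every $\epsilon\in(0,1)$, there are $c,C>0$ such that the following holds. For all $B\ge1$ and all $P$ satisfying (7), one can estimate $\mathrm{OPT}_B(P)$ to within $\epsilon$, with probability $2/3$, from $CB^{2-c}$ examples in $O(B^{2-c}D)$ arithmetic operations.*

*Proof:* Let $\rho\ge1$ and $m=\lceil B^2/\rho\rceil$. We show that the output $\Theta_k$ of Iterate$(k)$ satisfies
$$\mathbf{Cov}(\Theta_k)\preceq(v_k/B^2)I,\qquad\mathbf E|\Theta_k|^2\le v_k,\tag{10}$$
where $v_0=1$ and $v_{k+1}=C\rho v_k^J$.

The first bound follows inductively from Lemma 7 with $a(z)=u\cdot z$. For the second, take $a=1$ and condition on the recursive calls. By (8),
$$\mathbf E_z\Big|\frac1m\sum_iA(z_i)z_i\Big|^2\le\Big(\frac{B^2}m+2L^2\Big)\mathbf E_zA(z)^2.$$
The first claim of Lemma 7 now gives the induction step.

Let $\Gamma=\mathbf{Cov}(\Theta_K)$. By (10),
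$$\mathbf{Var}(\Theta^1\cdot\Theta^2)=\mathbf{Tr}(\Gamma^2)+2\theta_K^T\Gamma\theta_K\le2v_K^2/B^2.$$
Together with Lemma 7, this gives $\mathbf{Var}(\widehat V)\le C\rho^b/B^2$, where $b=1+J+\dots+J^K$. Take $\rho=B^{2/b}$, so that the variance is bounded by a constant. By Lemma 6 and Chebyshev's inequality, the average of a constant number of runs is within $3\epsilon$ of $V(\lambda)$ with probability at least $1-\epsilon/6$. This uses $O(B^{2-2/b})$ examples.

By Lagrange duality,
$$\min_{|\theta|\le1}\mathbf E\,\psi(\theta\cdot z)=\max_{\lambda\ge0}\,\big(V(\lambda)-\lambda\big).$$
Since $0\le V\le1$, the maximum is attained in $[0,1]$. Since $V$ is nondecreasing, restricting $\lambda$ to $\{\epsilon,2\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon\}$ loses at most $\epsilon$.

Estimate $V$ at these points, of which there are at most $2/\epsilon$, and return the largest estimate of $V(\lambda)-\lambda$. With probability $2/3$ the result is within $5\epsilon$ of $\mathrm{OPT}_B(P)$. Rescaling $\epsilon$ proves the theorem. ⋄

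## 7 Discussion and Conclusion

We have shown that, on arbitrary data, estimating the loss of the best linear classifier takes the same order of examples as finding it. For the hinge loss and the classification error, the bounds are tight in both the norm and the accuracy. Unlabeled data do not help. This is in contrast to the squared loss, where a known marginal reduces the number of labels to $O_\epsilon(B)$. Under the tail condition (7), a polynomial saving is possible for every Lipschitz margin loss.

Several questions remain.

- For smooth losses such as the logistic loss, Theorem 4 is tight in $B$ at each fixed accuracy, but it does not determine the dependence on $\epsilon$.
- The exponent $c$ in Theorem 6 decreases very quickly as $\epsilon\to0$, and we have not tried to optimize it.
- We do not know whether $o(B^2)$ examples suffice when (7) is weakened to a bound on second moments.
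- Our lower bounds concern random examples. An algorithm that chooses which points to label can decode the forest of Section 5 by following two children of each node, so that model needs a different construction.
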